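\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Mx}{\mathcal{M}}
\newcommand{\LO}{L^{2}(\Omega)}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Averaging at Almost Every Frequency]{Dimension-Dependent Bounds for Averaging Multi-Frequency Control Systems at Almost Every Frequency}
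\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider control systems in $\R^{d}$ in which $m\ge2$ periodic terms share one control. The terms are bounded, measurable in time, Lipschitz in the state and polynomial in the control, and the control set is compact and semialgebraic. For each such system, almost every frequency vector and every $\delta>0$, the averaging error is $O(\e^{\gamma-\delta})$, where $\gamma=m/(m+d(m-1))$ if $d\ge2$ and $\gamma=m/(2m-2)$ if $d=1$. For every $m$ and $d$ we construct one continuous system whose error is $\e^{\gamma+o(1)}$ at almost every frequency vector. In particular, the $O(\e)$ estimate stated by Bright for multi-frequency control systems is false, even if a null set of frequencies is discarded.
\end{abstract}

\maketitle

\section{Introduction}

The averaging method compares a slowly moving, time-dependent control system with an autonomous differential inclusion over a long time interval. This paper studies how large the error of the comparison can be when several periodic terms share one control and their frequencies are typical.

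Let $m\ge2$. We study the system
\begin{equation}
\dot{x}=\e\big(g_{1}(\omega_{1}t,x,u)+\cdots+g_{m}(\omega_{m}t,x,u)\big),\quad u\in U,\quad x(0)=x_{0}\in\R^{d},\label{eq:sys}
\end{equation}
where each $g_{j}$ is bounded, measurable and $1$-periodic in its first argument, Lipschitz in $x$ and continuous in $u$, and $U$ is compact. Its averaged inclusion is
\begin{equation}
\dot{y}\in\e\bar{G}(y),\quad y(0)=x_{0},\qquad\bar{G}(y)=\int_{[0,1]^{m}}\Big\{\sum_{j=1}^{m}g_{j}(\theta_{j},y,u)\,\Big|\,u\in U\Big\}\,d\theta,\label{eq:avg}
\end{equation}
with the integral taken in the sense of Aumann \cite{aumann}. For almost every $\omega=(\omega_{1},\dots,\omega_{m})$ this space average is also the time average. The \emph{approximation error} $E(\e,\omega)$ is the Hausdorff distance between the solution sets of \eqref{eq:sys} and \eqref{eq:avg}, in the supremum norm on $[0,\e^{-1}]$.

For one frequency the error is $O(\e)$, by Plotnikov \cite{plotnikov}; see also Bombrun and Pomet \cite{bombrun}. Bright \cite[Corollary 4.6]{bright} extended this estimate to Minkowski sums of periodic set-valued mappings, where each term has its own control. He also stated it for \eqref{eq:sys} with arbitrary frequencies \cite[Theorem 5.2]{bright}. We show that the latter statement fails, and that avoiding exceptional frequencies does not repair it. The correct exponent for typical frequencies depends on the dimension of the state. It is
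\begin{equation}
\gamma(m,1)=\frac{m}{2(m-1)},\qquad\gamma(m,d)=\frac{m}{m+d(m-1)}\quad(d\ge2).\label{eq:gamma}
\end{equation}

Our main result concerns systems that are polynomial in $u$ and have a semialgebraic control set. This includes control-affine systems with $U$ a box, a ball or a finite set. Nothing algebraic is assumed about the dependence on $t$ or $x$. Every such system satisfies
\[
E(\e,\omega)=O\big(\e^{\gamma(m,d)-\delta}\big)\quad\text{for almost every }\omega\text{ and every }\delta>0
\]
(Theorem \ref{thm:upper}), where the null set depends on the system. Conversely, for every $m$ and $d$ there is one such system, continuous in all its variables, for which
\[
E(\e,\omega)=\e^{\gamma(m,d)+o(1)}\quad\text{for almost every }\omega
\]
(Corollary \ref{cor:sharp}). When $d\ge2$ this system is linear in the control, $U$ is a cube, and the lower bound holds for \emph{every} rationally independent $\omega$.

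Thus the exponent $1$ survives only for scalar systems with two frequencies. When $d\ge2$ and $(m,d)\ne(2,2)$, the class does not even admit the order $\sqrt{\e}$, which \cite{bright} mentions as an earlier bound of Artstein. On the other hand $\gamma(m,d)>1/(d+1)$, however many frequencies there are and however rough the dependence on time is. Without the algebraic assumption on the control, we show that the best exponent is still $\gamma(m,1)$ for $d=1$, and lies between $\gamma(m,2d-1)$ and $\gamma(m,d)$ for $d\ge2$. We do not determine it in the latter case.

The lower bound for $d\ge2$ comes from storing resonances in the state space. A system that is Lipschitz in $x$ can assign a separate ball to each integer vector $k$ with $|k|\le N$, and the radius of these balls can be about $N^{-m/d}$. Whatever $\omega$ is, one of these vectors is nearly resonant, and the control can steer to its ball. The upper bound shows that no other mechanism gives a smaller exponent.

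The closest earlier result on typical frequencies is due to Beck \cite{beck}; see the account in Borda \cite{borda}. For one function $\phi\in L^{2}(\T^{m})$ of mean zero and almost every direction, Beck bounds $\int_{0}^{T}\phi(\omega t)dt$ by $T^{1-\gamma(m,1)}$ up to logarithms, and shows that this exponent is sharp. Our scalar exponent is therefore his. Our key lemma is a mean-square version of his theorem for windows in arbitrary position, with a small loss in the exponent, and we prove it in full. For $d\ge2$ a whole family of functions has to be averaged at once, and this produces the different exponent in \eqref{eq:gamma}. For a fixed Diophantine vector, Tu, Zhang and Zhu \cite{tu} give sharp rates for the time average of a H\"older or Besov function; their exponents tend to zero with the regularity. We pass from averages on windows to solution sets as in Plotnikov \cite{plotnikov}, Artstein \cite{artstein} and Bright \cite{bright}. Dimension-dependent upper bounds for fast-slow maps appear in Korepanov, Kosloff and Melbourne \cite{kkm}.

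Section \ref{sec:not} fixes the notation and the hypotheses, and Section \ref{sec:key} proves the key lemma. The upper bounds are in Section \ref{sec:upper}, and the systems that attain them are constructed in Section \ref{sec:lower}.

\section{Notations and Assumptions}\label{sec:not}

We write $\T=\R/\Z$, $a_{+}=\max(a,0)$, $B(x,r)$ for a closed Euclidean ball and $d_{H}$ for the Hausdorff distance. For a function $\phi$ on $\T^{m}$, its mean is $\bar{\phi}$, its $L^{2}$ norm is $\|\phi\|_{2}$, and $\|\phi\|_{\infty}$ is the supremum of $|\phi|$ over all points. The oscillation of a real function on a set $V$ is $\osc_{V}f=\sup_{V}f-\inf_{V}f$. The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $\e$ or on the scales introduced in the proofs. The notation $a\asymp b$ means $cb\le a\le Cb$.

\begin{assumption}\label{ass:main}
The set $U$ is a non-empty compact subset of a Euclidean space. Each $g_{j}:\T\times\R^{d}\times U\to\R^{d}$ is bounded, Borel in $\theta_{j}$, continuous in $u$, and Lipschitz in $x$ uniformly in $(\theta_{j},u)$.
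\end{assumption}

This is \cite[Assumption 5.1]{bright}, with continuity in $u$ in place of measurability.

\begin{defn}
The system is \emph{algebraic in the control} if $U$ is semialgebraic and each $g_{j}$ is a polynomial in $u$ of bounded degree, with coefficients that are Borel in $\theta_{j}$.
\end{defn}

Put $g(\theta,x,u)=\sum_{j}g_{j}(\theta_{j},x,u)$. Let $M$ bound $|g|$ and let $K$ be its Lipschitz constant in $x$. We set
\[
G(\theta,x)=\conv g(\theta,x,U),\qquad h(\theta,x,p)=\max_{u\in U}p\cdot g(\theta,x,u).
\]
The support function of an Aumann integral is the integral of the support functions. The Hausdorff distance between compact convex sets is the largest difference of their support functions on the unit ball.

By the relaxation theorem, replacing \eqref{eq:sys} with $\dot{x}\in\e G(\omega t,x)$ does not change $E(\e,\omega)$. We also need Filippov's estimate. Both results can be found in \cite[Chapter 10]{aubin}.

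\begin{thm}\label{thm:fil}
Let $F(t,x)$ be $G(\omega t,x)$ or $\bar{G}(x)$, and let $w$ be absolutely continuous on $[0,\e^{-1}]$ with $w(0)=x_{0}$. Some solution of $\dot{x}\in\e F(t,x)$, $x(0)=x_{0}$, satisfies
\[
\sup_{[0,\e^{-1}]}|x-w|\le e^{K}\int_{0}^{\e^{-1}}\dist\big(\dot{w}(t),\e F(t,w(t))\big)\,dt.
\]
\end{thm}

\begin{rem}
If $g$ is continuous and $\omega$ is rationally independent, then $\bar{G}$ is the time average of $G(\omega t,\cdot)$, by Weyl's theorem. Under Assumption \ref{ass:main} alone this holds for almost every $\omega$, as one sees by applying Corollary \ref{cor:max} to $h(\cdot,x,p)$ for a countable dense set of $(x,p)$.
\end{rem}

In Sections \ref{sec:key} and \ref{sec:upper} we fix $\sigma>m-1$, $R\ge1$ and $1<\beta<1+1/\sigma$, and constants may depend on them. Note that $\sigma>1$ and $\beta<2$. We work on the set
\[
\Omega=\big\{\omega\in[-R,R]^{m}\,\big|\,|k\cdot\omega|\ge R^{-1}|k|^{-\sigma}\text{ for all }k\in\Z^{m}\setminus\{0\}\big\}
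\]
with Lebesgue measure. For each $\sigma>m-1$, the union of these sets over $R$ has full measure in $\R^{m}$.

\section{Key Lemma}\label{sec:key}

This section estimates the integrals of one function along the linear flow, in mean square with respect to $\omega$. The main term involves only the $L^{2}$ norm of the function, which will allow us to sum over large families of functions.

\begin{defn}
For a bounded Borel function $\phi$ on $\T^{m}$ and a bounded interval $J$, let
\[
\Mx_{J}\phi(\omega)=\sup_{I\subset J}\Big|\int_{I}\big(\phi(\omega t)-\bar{\phi}\big)\,dt\Big|,
\]
where $I$ ranges over intervals.
\end{defn}

\begin{lem}\label{lem:key}
Let $T=2^{n}$ with $n\ge0$ an integer, and let $J=[a,a+T]$ with $a\ge T$. Then
\[
\big\|\big(\Mx_{J}\phi-4\|\phi\|_{\infty}\big)_{+}\big\|_{\LO}\le CT^{1-\beta/2}\|\phi\|_{2},
\]
where $C$ depends only on $m,\sigma,R$ and $\beta$.
\end{lem}

\begin{proof}
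Since $\beta$ ranges over an open interval, it suffices to prove the bound with an extra factor $n+1$.

\emph{Smoothing the endpoints.} Fix a smooth non-decreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
\zeta_{l,i}(t)=\zeta\big(2^{-l}(t-a)-i\big),\qquad0\le l\le n,\quad0\le i<2^{n-l}.
\]
Let $I\subset J$ have its endpoints in $[a+i,a+i+1]$ and $[a+j,a+j+1]$, with $0\le i\le j<T$. The weight $\kappa_{I}=\zeta_{0,i}-\zeta_{0,j}$ differs from $1_{I}$ only on these two intervals, and by at most $1$. Replacing $1_{I}$ with $\kappa_{I}$ therefore changes the integral by at most $4\|\phi\|_{\infty}$. Write $\phi-\bar{\phi}=\phi_{\rm low}+\psi$, where $\phi_{\rm low}$ consists of the Fourier modes with $0<|k|\le T^{1/\sigma}$.

\emph{Low modes.} The total variation of $\kappa_{I}$ is at most $2$, so for every $I$
\[
\Big|\int\kappa_{I}(t)\phi_{\rm low}(\omega t)\,dt\Big|\le\sum_{0<|k|\le T^{1/\sigma}}\frac{|\hat{\phi}(k)|}{|k\cdot\omega|}.
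\]
Consider a shell $2^{l-1}\le|k|<2^{l}$ with $l\ge1$. For $\omega\in\Omega$, the numbers $k\cdot\omega$ with $|k|<2^{l}$, including $0$, are $c2^{-l\sigma}$-separated. Hence the sum of $|k\cdot\omega|^{-1}$ over the shell is at most $Cl2^{l\sigma}$. For $k$ in the shell, the distance from $\Omega$ to the hyperplane $k^{\perp}$ is at least $c2^{-l(\sigma+1)}$, so $\int_{\Omega}|k\cdot\omega|^{-1}d\omega\le Cl2^{-l}$. By the Cauchy--Schwarz inequality, the contribution of the shell has $\LO$ norm at most $Cl2^{l(\sigma-1)/2}\|\phi\|_{2}$. The sum over the shells is at most $C(n+1)T^{(1-1/\sigma)/2}\|\phi\|_{2}$. This suffices, since $1-1/\sigma<2-\beta$.

\emph{High modes, one weight.} For $l<n$, call $\kappa=\zeta_{l,i}-\zeta_{l+1,\lfloor i/2\rfloor}$ a link of level $l$. It is supported in an interval $J'=[t_{0},t_{0}+\tau]\subset J$ with $\tau=2^{l+1}\le T\le t_{0}$, and $|\kappa^{(q)}|\le C_{q}\tau^{-q}$ for all $q\ge0$. We claim that
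\begin{equation}
\int_{\Omega}\Big|\int\kappa(t)\psi(\omega t)\,dt\Big|^{2}d\omega\le C\tau T^{1-\beta}\|\psi\|_{2}^{2}.\label{eq:link}
\end{equation}
For $t\ge1$ and any $f$ we have $\|f(t\,\cdot)\|_{\LO}\le C\|f\|_{2}$. We may thus assume that $\psi$ is a trigonometric polynomial, all of whose modes satisfy $|k|^{\sigma}>T$.

Let $\rho=T^{1-\beta}/\tau\le1$. Tile $\R^{m}$ by cubes $Q$ of side $\rho$, and keep those that meet $\Omega$. Let $\psi_{Q}$ consist of the modes of $\psi$ with $\dist(Q,k^{\perp})\le\rho$. Each mode is used by at most $C\rho^{1-m}$ cubes, so
\begin{equation}
\sum_{Q}\|\psi_{Q}\|_{2}^{2}\le C\rho^{1-m}\|\psi\|_{2}^{2}.\label{eq:overlap}
\end{equation}
If $\omega\in Q$ and $k$ is a mode of $\psi-\psi_{Q}$, then
\[
\tau|k\cdot\omega|\ge T^{1-\beta}|k|\ge|k|^{1-\sigma(\beta-1)},
\]
and the last exponent is positive. Repeated integration by parts gives
\[
\Big|\int\kappa(t)e^{2\pi ik\cdot\omega t}dt\Big|\le C\tau|k|^{-m-2\sigma}\le CT^{-1}|k|^{-m}.
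\]
So on $Q$ the function $\psi-\psi_{Q}$ contributes at most $CT^{-1}\|\psi\|_{2}$ to the inner integral in \eqref{eq:link}. This is admissible, since $T^{-2}\le\tau T^{1-\beta}$.

To treat $\psi_{Q}$, we show that every trigonometric polynomial $f\ge0$ satisfies
\begin{equation}
\int_{J'}\int_{Q}f(\omega t)\,d\omega\,dt\le C\tau\rho^{m}\bar{f}.\label{eq:cone}
\end{equation}
Choose $\omega_{Q}\in Q\cap\Omega$ and put $r=2\rho t_{0}$. Then $r/2\le\rho t\le r$ on $J'$, and
\[
r\ge T^{2-\beta}/\tau\ge\tau^{1-\beta}\ge\tau^{-1/\sigma}.
\]
Fix Schwartz functions $\chi\ge1_{[-1,1]^{m}}$ on $\R^{m}$ and $\chi_{1}\ge1_{[0,1]}$ on $\R$ whose Fourier transforms are supported in the unit ball and in $(-1/R,1/R)$, respectively. The substitution $\omega t=\omega_{Q}t+rz$ bounds the left side of \eqref{eq:cone} by
\[
(2\rho)^{m}\int_{\R}\int_{\R^{m}}\chi_{1}\Big(\frac{t-t_{0}}{\tau}\Big)\chi(z)f(\omega_{Q}t+rz)\,dz\,dt.
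\]
A mode $k$ of $f$ contributes only if $|k|\le1/r\le\tau^{1/\sigma}$ and $|k\cdot\omega_{Q}|<1/(R\tau)$. Since $\omega_{Q}\in\Omega$, this forces $k=0$, and \eqref{eq:cone} follows.

The Cauchy--Schwarz inequality in $t$, \eqref{eq:cone} with $f=|\psi_{Q}|^{2}$, and \eqref{eq:overlap} now give
\[
\sum_{Q}\int_{Q}\Big|\int\kappa(t)\psi_{Q}(\omega t)\,dt\Big|^{2}d\omega\le C\tau^{2}\rho^{m}\sum_{Q}\|\psi_{Q}\|_{2}^{2}\le C\tau^{2}\rho\|\psi\|_{2}^{2}.
\]
This proves \eqref{eq:link}.

\emph{High modes, all weights.} There are $2^{n-l}$ links of level $l$. By \eqref{eq:link}, the maximum of $|\int\kappa(t)\psi(\omega t)dt|$ over them has $\LO$ norm at most $CT^{1-\beta/2}\|\phi\|_{2}$. Each $\zeta_{0,i}-\zeta_{n,0}$ is a sum of one link of each level, so $\kappa_{I}$ is a signed sum of two links of each level. Summing over the $n$ levels finishes the proof.
\end{proof}

\begin{cor}\label{cor:max}
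For $H=2^{n}$ we have $\|\Mx_{[0,H]}\phi\|_{\LO}\le CH^{1-\beta/2}\|\phi\|_{\infty}$.
\end{cor}

\begin{proof}
Split $[0,H]$ into $[0,1]$ and the intervals $[2^{l},2^{l+1}]$, $0\le l<n$. Apply Lemma \ref{lem:key} to the latter and sum, using $\beta<2$.
\end{proof}

\section{Averaging at Almost Every Frequency}\label{sec:upper}

We now prove the upper bounds. The arguments do not use the representation of $g$ as a sum, so they apply to quasi-periodic systems in general.

\begin{thm}\label{thm:upper}
Suppose $m\ge2$ and Assumption \ref{ass:main} holds. Let $\gamma=\gamma(m,d)$ if $d=1$ or the system is algebraic in the control, and let $\gamma=\gamma(m,2d-1)$ otherwise. Then, for almost every $\omega\in\R^{m}$ and every $\delta>0$,
\[
E(\e,\omega)=O(\e^{\gamma-\delta})\quad\text{as }\e\to0.
\]
\end{thm}

We begin with a variant of Artstein's gauge \cite[Theorem 4.1]{bright}, in which the largest fluctuation over the windows is replaced by the mean fluctuation. Let $X=B(x_{0},M)$; it contains all solutions up to time $\e^{-1}$.

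\begin{lem}\label{lem:block}
For $0<T\le\e^{-1}$ put $I_{i}=[iT,(i+1)T]$ and
\[
\eta_{i}(\omega)=\sup_{x\in X}d_{H}\Big(\frac{1}{T}\int_{I_{i}}G(\omega t,x)\,dt,\bar{G}(x)\Big).
\]
Then $E(\e,\omega)\le C\e T\big(1+\sum_{1\le i<1/(\e T)}\eta_{i}(\omega)\big)$, where $C$ depends only on $M$ and $K$.
\end{lem}

\begin{proof}
Let $F,F'$ be the mappings $G(\omega t,x),\bar{G}(x)$ in either order, and let $\dot{z}\in\e F(t,z)$, $z(0)=x_{0}$. On a window $I_{i}\subset[0,\e^{-1}]$ the function $z$ varies by at most $\e MT$. So the integrals of $F(t,z(t))$ and $F'(t,z(t))$ over $I_{i}$ are at Hausdorff distance at most $T(\eta_{i}+2KM\e T)$. Choose a measurable selection $v(t)\in F'(t,z(t))$ such that
\[
\Big|\int_{I_{i}}(\dot{z}-\e v)\,dt\Big|\le\e T(\eta_{i}+2KM\e T)
\]
on each of these windows with $i\ge1$. Then $w(t)=x_{0}+\e\int_{0}^{t}v$ satisfies
\[
|w-z|\le\e T\Big(4M+2KM+\sum_{1\le i<1/(\e T)}\eta_{i}\Big).
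\]
Since $\dist(\dot{w},\e F'(t,w))\le\e K|w-z|$, Theorem \ref{thm:fil} gives the claim.
\end{proof}

To estimate $\eta_{i}$ we reduce the supremum over states and directions to a finite family of functions. For systems that are algebraic in the control we use polynomial partitioning, in the following form. The bound on the number of components is due to Milnor and Thom.

\begin{thm}[{Guth \cite[Theorem 0.3]{guth}}]\label{thm:guth}
Consider a finite set of algebraic hypersurfaces in $\R^{n}$ of degree at most $\ell$. For every $r\ge1$ there is a non-zero polynomial $P$ of degree at most $r$ such that each connected component of $\{P\ne0\}$ meets at most a fraction $C(n,\ell)/r$ of the hypersurfaces. There are at most $C(n)r^{n}$ components.
\end{thm}

We pass from finite sets to measures by sampling, a device that is also combined with Guth's theorem in \cite{aaez}.

\begin{lem}\label{lem:cover}
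Let $f:\R^{q}\times\R^{n}\to\R$ be continuous and semialgebraic. Let $\xi:\T^{m}\to\R^{q}$ be Borel, with $|f(\xi(\theta),p)|\le s$ for all $\theta$ and $p$. For every integer $r\ge1$, the space $\R^{n}$ can be covered by at most $Cr^{n}$ non-empty sets $V$ such that
\[
\int_{\T^{m}}\osc_{V}f(\xi(\theta),\cdot)\,d\theta\le Cs/r.
\]
The constant $C$ depends only on $f$.
\end{lem}

\begin{proof}
We may assume $s>0$. Say that $(\xi,\lambda)\in\R^{q}\times\R$ \emph{splits} $V$ if $V$ meets both $S=\{p\mid f(\xi,p)>\lambda\}$ and its complement. The set $S$ is described by the signs of a fixed finite list of polynomials in $(\xi,\lambda,p)$. Its boundary lies in the zero set $Z_{\xi,\lambda}$ of the product of those polynomials in the list that do not vanish identically in $p$. This product has bounded degree, and a connected set split by $(\xi,\lambda)$ meets $Z_{\xi,\lambda}$.

Let $\mathbb{P}$ be the law of $(\xi(\theta),\lambda)$ when $(\theta,\lambda)$ is uniform in $\T^{m}\times[-s,s]$. Let $A_{V}$ be the set of pairs that split $V$. The integral in the lemma equals $2s\,\mathbb{P}(A_{V})$.

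Let $V$ range over the components of all sets $\{P\ne0\}$ with $\deg P\le r$. By cylindrical decomposition, these belong to finitely many semialgebraic families. The same is then true of the sets $A_{V}$, which therefore have finite Vapnik--Chervonenkis dimension \cite[Chapters 2 and 5]{dries}. By the uniform law of large numbers for such classes \cite{vc}, some finite sample $(\xi_{i},\lambda_{i})$ has an empirical measure within $1/r$ of $\mathbb{P}$ on all the $A_{V}$.

Add a hyperplane to each $Z_{\xi_{i},\lambda_{i}}$, chosen so that the resulting hypersurfaces are distinct, and apply Theorem \ref{thm:guth}. Every component $V$ then satisfies $\mathbb{P}(A_{V})\le C/r$. The closures of the components cover $\R^{n}$, and taking closures does not change the oscillation.
\end{proof}

The next lemma is a chaining argument with brackets, as in the theory of empirical processes \cite{dudley}. For a Borel probability measure $\mu$ on $\T^{m}$, write $\Delta_{\mu}\phi=\int\phi\,d\mu-\bar{\phi}$.

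\begin{lem}\label{lem:family}
Suppose $d\ge2$ and Assumption \ref{ass:main} holds. Let $D=d$ if the system is algebraic in the control, and $D=2d-1$ otherwise. Let $b=2^{-L}$ with $L\ge1$ an integer. There is a finite family $\Phi$ of Borel functions on $\T^{m}$ such that
\[
\max_{\phi\in\Phi}\|\phi\|_{\infty}\le C,\qquad\sum_{\phi\in\Phi}\|\phi\|_{2}^{2}\le CL^{2}b^{2-D},
\]
and, for every Borel probability measure $\mu$,
\begin{equation}
\sup_{x\in X,\,|p|\le1}|\Delta_{\mu}h(\cdot,x,p)|\le CL^{2}\Big(b+\max_{\phi\in\Phi}|\Delta_{\mu}\phi|\Big).\label{eq:family}
\end{equation}
\end{lem}

\begin{proof}
By homogeneity in $p$, it suffices to treat $p$ in one facet $W$ of the cube $[-1,1]^{d}$, and then to take the union of the $2d$ families.

In the general case, take $2^{-l}$-nets of $X\times W$ with at most $C2^{l(2d-1)}$ points, for $0\le l\le L$. Let $\Phi$ contain $h(\cdot,x,p)$ for the points of the coarsest net. For each point of a later net, let it contain the difference between the values of $h$ at that point and at a nearest point of the preceding net. Since $h$ is Lipschitz in $(x,p)$, the functions of level $l$ are bounded by $C2^{-l}$. All the assertions follow by summing over $l$.

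Suppose now that the system is algebraic in the control. After replacing $u$ by the vector of its monomials, we have $g=A(\theta,x)u$ for a matrix $A$, and $U$ is still compact and semialgebraic. Thus $h(\theta,x,p)=h_{U}(A(\theta,x)^{\mathsf{T}}p)$, where the support function $h_{U}$ is continuous and semialgebraic.

For $0\le l\le L$, let $X_{l}$ be a $2^{-l}$-net of $X$ with at most $C2^{ld}$ points. For $x\in X_{0}$ put $f_{0,x}(\theta,p)=h(\theta,x,p)$. For $x\in X_{l}$ with $l\ge1$, let $x'$ be a nearest point of $X_{l-1}$ and put
\[
f_{l,x}(\theta,p)=h(\theta,x,p)-h(\theta,x',p).
\]
Then $|f_{l,x}|\le C2^{-l}$ on $\T^{m}\times W$. For each $x\in X$, the function $h(\cdot,x,\cdot)$ is within $Cb$ of a sum of $L+1$ such functions, one of each level.

Fix $f=f_{l,x}$. It is a fixed continuous semialgebraic function of $p$ and of two matrices that depend on $\theta$; the second matrix is $0$ when $l=0$. Also, $W$ is the image of $\R^{d-1}$ under a continuous semialgebraic map. For $0\le i\le L-l$, Lemma \ref{lem:cover} therefore gives a cover $\mathcal{V}_{i}$ of $W$ by at most $C2^{i(d-1)}$ sets $V$ with
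\[
\int\osc_{V}f(\theta,\cdot)\,d\theta\le C2^{-l-i}.
\]
Choose a point $p_{V}$ in each $V$. For $V\in\mathcal{V}_{i}$ with $i\ge1$, choose $V'\in\mathcal{V}_{i-1}$ that contains $p_{V}$. We put into $\Phi$ the functions
\[
f(\cdot,p_{V})\ \ (V\in\mathcal{V}_{0}),\qquad f(\cdot,p_{V})-f(\cdot,p_{V'})\ \ (V\in\mathcal{V}_{i},\ i\ge1),\qquad\osc_{V}f\ \ (V\in\mathcal{V}_{L-l}).
\]
A function that comes from $\mathcal{V}_{i}$ is bounded by $C2^{-l}$ and has $L^{1}$ norm at most $C2^{-l-i}$. Hence
\[
\sum_{\phi\in\Phi}\|\phi\|_{2}^{2}\le C\sum_{l+i\le L}2^{ld}\,2^{i(d-1)}\,2^{-2l-i}=C\sum_{l+i\le L}2^{(l+i)(d-2)}\le CL^{2}b^{2-d}.
\]

Finally, let $p\in V\in\mathcal{V}_{L-l}$. The function $f(\cdot,p_{V})$ is a sum of at most $L+1$ members of $\Phi$. Since $|f(\cdot,p)-f(\cdot,p_{V})|\le\osc_{V}f$ at every point,
\[
\big|\Delta_{\mu}\big(f(\cdot,p)-f(\cdot,p_{V})\big)\big|\le\int\osc_{V}f\,d\mu+\int\osc_{V}f\,d\theta\le|\Delta_{\mu}\osc_{V}f|+Cb.
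\]
Summing over the levels $l$ gives \eqref{eq:family}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\alpha=\beta/2$ if $d=1$. If $d\ge2$, let $\alpha=\beta/(D+\beta)$ with $D$ as in Lemma \ref{lem:family}. For $H=2^{n}$, $n\ge1$, we find a measurable function $Y_{n}$ such that
\begin{equation}
E(\e,\omega)\le Y_{n}(\omega)\quad\text{whenever }H/2<\e^{-1}\le H,\qquad\|Y_{n}\|_{\LO}\le Cn^{3}H^{-\alpha}.\label{eq:Y}
\end{equation}
This suffices. Indeed, $\sum_{n}2^{n(\alpha-\delta)}Y_{n}$ then converges in $\LO$, so $E=O(\e^{\alpha-\delta})$ almost everywhere in $\Omega$. Let $R\to\infty$, and then let $\delta\to0$, $\sigma\to m-1$ and $\beta\to m/(m-1)$ along sequences. The exponent $\alpha$ tends to $\gamma$.

\emph{The case $d\ge2$.} Put $L=\lceil n\alpha\rceil$, $b=2^{-L}$ and $T=bH=2^{n-L}$. Then $1\le T\le\e^{-1}$ and $T\asymp b^{-D/\beta}$. In particular $T^{-1}\le Cb$, since $D>\beta$. Let $\mu_{i}$ be the law of $\omega t$ in $\T^{m}$ for $t$ uniform in $I_{i}$, so that $\eta_{i}$ is the left side of \eqref{eq:family} for $\mu=\mu_{i}$. For $i\ge1$, Lemma \ref{lem:key} gives
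\[
\Big\|\max_{\phi\in\Phi}|\Delta_{\mu_{i}}\phi|\Big\|_{\LO}\le\frac{C}{T}+CT^{-\beta/2}\Big(\sum_{\phi\in\Phi}\|\phi\|_{2}^{2}\Big)^{1/2}\le CLb.
\]
Hence $\|\eta_{i}\|_{\LO}\le CL^{3}b$. By Lemma \ref{lem:block}, the function $Y_{n}=Cb(1+\sum_{1\le i<1/b}\eta_{i})$ satisfies \eqref{eq:Y}.

\emph{The case $d=1$.} Write $G=[f^{-},f^{+}]$, so that $\bar{G}=[\bar{f}^{-},\bar{f}^{+}]$. Take a partition $\xi_{0}<\xi_{1}<\cdots$ of $X'=[x_{0}-2M,x_{0}+2M]$ with mesh at most $1/H$. Put $\phi_{0}^{\pm}=f^{\pm}(\cdot,\xi_{0})$ and $\phi_{i}^{\pm}=f^{\pm}(\cdot,\xi_{i})-f^{\pm}(\cdot,\xi_{i-1})$ for $i\ge1$. Then $\sum_{i}\|\phi_{i}^{\pm}\|_{\infty}\le C$, and
\[
\Big|f^{\pm}(\theta,x)-\sum_{i}1_{\{\xi_{i}\le x\}}\phi_{i}^{\pm}(\theta)\Big|\le K/H\qquad(x\in X').
\]
Let $I\subset[0,\e^{-1}]$ be an interval and let $y:I\to X'$ be monotone. Each set $\{t\in I\mid\xi_{i}\le y(t)\}$ is an interval, so
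\[
\e\Big|\int_{I}\big(f^{\pm}(\omega t,y(t))-\bar{f}^{\pm}(y(t))\big)dt\Big|\le Y:=\frac{C}{H}\Big(1+\sum_{i,\pm}\Mx_{[0,H]}\phi_{i}^{\pm}(\omega)\Big).
\]
By Corollary \ref{cor:max}, $\|Y\|_{\LO}\le CH^{-\beta/2}$.

Solutions of a scalar autonomous Lipschitz equation are monotone. Consider solutions of $\dot{x}=\e f^{+}(\omega t,x)$ and $\dot{y}=\e\bar{f}^{+}(y)$ that start at a time $t_{1}\ge0$ from points of $X$ at distance $\e$. By Gronwall's inequality they remain within $e^{K}(Y+\e)$ of each other up to time $\e^{-1}$. The same holds for $f^{-}$.

Now let $z$ solve one of the two inclusions, and write the other as $\dot{w}\in\e[F^{-}(t,w),F^{+}(t,w)]$. Let $\lambda:\R\to[0,1]$ be Lipschitz, equal to $0$ on $(-\infty,-\e]$ and to $1$ on $[\e,\infty)$. Define a solution $w$ of the second inclusion by
\[
\dot{w}=\e\lambda(z-w)F^{+}(t,w)+\e\big(1-\lambda(z-w)\big)F^{-}(t,w),\qquad w(0)=x_{0}.
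\]
Suppose that $z(t)-w(t)>\e$, and let $t_{1}$ be the last earlier time at which $z-w=\e$. On $[t_{1},t]$ the function $w$ moves with the largest velocity its inclusion allows. By comparison, $z$ stays below the solution of its own inclusion that starts from $z(t_{1})$ and moves with the largest velocity. Hence $z(t)-w(t)\le e^{K}(Y+\e)$. The bound for $w-z$ is symmetric, and \eqref{eq:Y} holds with $Y_{n}=e^{K}(Y+2/H)$.
\end{proof}

\section{Lower Bounds for Multi-Frequency Control Systems}\label{sec:lower}

We construct systems that attain the exponents \eqref{eq:gamma}. They depend only on $m$ and $d$, and not on $\omega$ or $\e$.

\begin{thm}\label{thm:lower}
Let $m,d\ge2$ and $U=[0,1]^{d+1}$. There are continuous functions $g_{1},\dots,g_{m}$, linear in $u$ and satisfying Assumption \ref{ass:main}, with the following property for $x_{0}=0$. For every rationally independent $\omega$ there is $c>0$ such that
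\[
E(\e,\omega)\ge c\,\frac{\e^{\gamma(m,d)}}{\log^{2}(1/\e)}\qquad\text{for all }0<\e\le\tfrac{1}{2}.
\]
\end{thm}

Let $\mathcal{K}_{n}$ be the set of non-zero $k\in\Z^{m}$ with $\max_{j}|k_{j}|\le2^{n}$. By the pigeonhole principle, for every $\omega$ and $n\ge1$ there is $k\in\mathcal{K}_{n}$ with
\begin{equation}
|k\cdot\omega|\le m|\omega|\,2^{-n(m-1)}.\label{eq:dir}
\end{equation}
We use the bump functions
\[
a_{z,r}(x)=\min\big\{r,(3r-|x-z|)_{+}\big\}.
\]
They are $1$-Lipschitz, equal $r$ on $B(z,2r)$ and vanish outside $B(z,3r)$.

The function $\cos2\pi k\cdot\theta$ is in general not a sum of functions of one angle, so it cannot appear in \eqref{eq:sys}. The next lemma provides a substitute.

\begin{lem}\label{lem:w}
There is $\nu=\nu(m)>0$ with the following property. For every non-zero $k\in\Z^{m}$ there are functions $w_{k}^{+},w_{k}^{-}$ on $\T^{m}$ such that:
\begin{enumerate}
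\item each is a sum of $m$ continuous functions of one angle, bounded by $2m$;
\item $w_{k}^{\pm}(\theta)\le\pm\cos2\pi k\cdot\theta$;
\item $w_{k}^{-}$ is a translate of $w_{k}^{+}$, and the mean $\nu_{k}$ of $(w_{k}^{\pm})_{+}$ lies in $[\nu,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $w(s)=1-m\sum_{j}(1-\cos2\pi s_{j})$. Since $|\sin\pi\sum_{j}s_{j}|\le\sum_{j}|\sin\pi s_{j}|$, the Cauchy--Schwarz inequality gives $w(s)\le\cos2\pi\sum_{j}s_{j}$. Put
\[
w_{k}^{+}(\theta)=w(k_{1}\theta_{1},\dots,k_{m}\theta_{m}),\qquad w_{k}^{-}(\theta)=w_{k}^{+}\big(\theta+k/(2|k|^{2})\big).
\]
Let $\nu$ be the mean of $w_{+}$, which is positive because $w(0)=1$. If no $k_{j}$ vanishes, then $\nu_{k}=\nu$. Otherwise $\nu_{k}\ge\nu$, because setting $s_{j}=0$ does not decrease $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose disjoint cubes of sides $cn^{-2}$, $n\ge1$, inside $(0,\frac{1}{4})^{d-1}\times(-\frac{1}{4},0)$. Since $\mathcal{K}_{n}$ has at most $3^{m}2^{nm}$ elements, the $n$-th cube contains disjoint balls $B(z^{n,k},3r_{n})$, $k\in\mathcal{K}_{n}$, where
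\[
r_{n}=c_{0}n^{-2}2^{-nm/d}
\]
and $c_{0}=c_{0}(m,d)\in(0,1)$. Write $a_{n,k}=a_{z^{n,k},r_{n}}$ and $u=(u^{+},u^{-},u_{2},\dots,u_{d})\in[0,1]^{d+1}$. The system is
\begin{equation}
\begin{aligned}\dot{x}_{1} & =\e(u^{+}-u^{-}),\qquad\dot{x}_{i}=\e u_{i}\quad(1<i<d),\\
\dot{x}_{d} & =-\e u_{d}+\e\sum_{n\ge1}\sum_{k\in\mathcal{K}_{n}}a_{n,k}(x)\big(u^{+}w_{k}^{+}(\omega t)+u^{-}w_{k}^{-}(\omega t)\big).
\end{aligned}
\label{eq:example}
\end{equation}
The bumps are $1$-Lipschitz, their supports are disjoint, and their heights tend to zero. By Lemma \ref{lem:w}(1), the system has the form \eqref{eq:sys} with continuous $g_{j}$ that satisfy Assumption \ref{ass:main}.

Fix $n$, choose $k$ as in \eqref{eq:dir}, and write $z=z^{n,k}$ and $r=r_{n}$. We build a solution $y$ of the averaged inclusion. In the first quarter of $[0,\e^{-1}]$ it moves inside the hyperplane $x_{d}=0$, where all bumps vanish, to the point above $z$. In the second quarter it descends to $z$, with $u^{\pm}=0$. On $J=[(2\e)^{-1},\e^{-1}]$ we use the selection
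\[
u^{\pm}(\theta)=1_{\{w_{k}^{\pm}(\theta)>0\}},\qquad u_{2}=\cdots=u_{d}=0.
\]
By Lemma \ref{lem:w}(3), it shows that $(0,\dots,0,2\nu_{k}r)\in\bar{G}(x)$ for $x\in B(z,2r)$. So on $J$ we can keep $y_{1},\dots,y_{d-1}$ constant while $y_{d}$ increases by $\nu_{k}r$. During this time $y$ stays in $B(z,r)$.

Let $x$ be any solution of \eqref{eq:example} and put $\eta=\sup|x-y|$. If $\eta\le r$, then $x$ stays in $B(z,2r)$ on $J$. There Lemma \ref{lem:w}(2) gives
\[
\dot{x}_{d}\le r\cos(2\pi k\cdot\omega t)\,\dot{x}_{1}.
\]
We integrate this over $J$. On the right side we integrate by parts, using $|x_{1}-z_{1}|\le\eta$. The result is
\[
\nu r-2\eta\le r\eta\Big(2+\frac{\pi|k\cdot\omega|}{\e}\Big).
\]
Whether or not $\eta\le r$, it follows that $\eta\ge c\min\{r,\e/|k\cdot\omega|\}$. By \eqref{eq:dir},
\[
E(\e,\omega)\ge c\min\big\{n^{-2}2^{-nm/d},\ \e2^{n(m-1)}\big\}\qquad\text{for every }n\ge1.
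\]
Choose $n$ with $2^{n}\asymp\e^{-d/(m+d(m-1))}$. Then $2^{-nm/d}\asymp\e2^{n(m-1)}\asymp\e^{\gamma(m,d)}$ and $n\le C\log(1/\e)$.
\end{proof}

\begin{rem}
System \eqref{eq:example} satisfies the hypotheses of \cite[Theorem 5.2]{bright} and contradicts its conclusion. That theorem rests on \cite[Theorem 4.8]{bright}, whose proof bounds the Hausdorff distance between two sets by the distances between their coordinate projections. This step is valid for Cartesian products but not in general: the two diagonals of a square have the same projections. With a shared control, the set $\{(g_{1},\dots,g_{m})\mid u\in U\}$ need not be a product. The estimate for Minkowski sums \cite[Corollary 4.6]{bright} is not affected.
\end{rem}

In one dimension there is no spare coordinate $x_{1}$. We use instead a bounded function that contains all the modes of $\mathcal{K}_{n}$ with equal weight.

\begin{thm}\label{thm:lower1}
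Let $m\ge2$ and $d=1$. There is a continuous system, algebraic in the control and satisfying Assumption \ref{ass:main}, such that for almost every $\omega$ and every $\delta>0$ we have $E(\e,\omega)\ge\e^{\gamma(m,1)+\delta}$ for all sufficiently small $\e$.
\end{thm}

\begin{proof}
By the Rudin--Shapiro construction \cite{rudin}, there are signs for which
\[
Z_{n}(s)=2^{-(n+3)/2}\sum_{-2^{n+1}\le l<2^{n+1}}\pm e^{2\pi ils}
\]
takes values in the closed unit disc $\mathbb{D}$. Put $\Pi_{n}(\theta)=\prod_{j}Z_{n}(\theta_{j})$. Then $|\hat{\Pi}_{n}(k)|=2^{-m(n+3)/2}$ for all $k\in\mathcal{K}_{n}$.

Let $\Psi(z)=\re(z_{1}\cdots z_{m})$ on $\mathbb{D}^{m}\subset\R^{2m}$. By Taylor's theorem, for a large constant $C_{0}$ the polynomial
\[
\Gamma(z,v)=\Psi(v)+\nabla\Psi(v)\cdot(z-v)-C_{0}|z-v|^{2}
\]
satisfies $\max_{v\in\mathbb{D}^{m}}\Gamma(z,v)=\Psi(z)$ for $z\in\mathbb{D}^{m}$. For fixed $v$ it is a sum of functions of the separate variables $z_{j}$. For $q=0,1,2,3$ put
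\[
Z^{n,q}(\theta)=\big(i^{q}Z_{n}(\theta_{1}),Z_{n}(\theta_{2}),\dots,Z_{n}(\theta_{m})\big).
\]
Choose disjoint intervals $B(\xi_{n,q},3r_{n})\subset(-\frac{1}{2},0)$ with $r_{n}=c_{0}n^{-2}$, and write $a_{n,q}=a_{\xi_{n,q},r_{n}}$. The system is
\[
\dot{x}=-\e u_{0}+\e\sum_{n,q}a_{n,q}(x)\Big(\Gamma\big(Z^{n,q}(\omega t),v\big)-\re(i^{q}\bar{\Pi}_{n})\Big),\qquad x(0)=0,
\]
with $(u_{0},v)\in[0,1]\times\mathbb{D}^{m}$. As before, it has the form \eqref{eq:sys} and the required regularity. The upper endpoint of $G(\theta,x)$ is
\[
\sum_{n,q}a_{n,q}(x)\re\big(i^{q}(\Pi_{n}(\theta)-\bar{\Pi}_{n})\big),
\]
which has mean zero. Hence $[-1,0]\subset\bar{G}(x)$ for all $x$. So for each $n$ and $q$ some averaged solution rests at $\xi_{n,q}$ during $J=[(2\e)^{-1},\e^{-1}]$.

Fix $\sigma>m-1$ and choose $n$ with $2^{n}\asymp\e^{-1/\sigma}$. Write $E=E(\e,\omega)$. We may assume $E<r_{n}$, since $r_{n}\asymp\log^{-2}(1/\e)$. Let $E<\eta<r_{n}$. For each $q$, some solution $x$ stays within $\eta$ of $\xi_{n,q}$ during $J$. There it satisfies $\dot{x}\le\e r_{n}\re(i^{q}(\Pi_{n}(\omega t)-\bar{\Pi}_{n}))$, and it cannot decrease by more than $2\eta$. Using all four values of $q$ and letting $\eta\to E$, we get
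\begin{equation}
\Big|\int_{I}\big(\Pi_{n}(\omega t)-\bar{\Pi}_{n}\big)dt\Big|\le\frac{4E}{\e r_{n}}\qquad\text{for every interval }I\subset J.\label{eq:prim}
\end{equation}

Choose $k$ as in \eqref{eq:dir}, and fix a smooth $\kappa$ supported in $(\frac{1}{2},1)$ with integral $1$. Consider
\[
S=\e\int\kappa(\e t)e^{-2\pi ik\cdot\omega t}\big(\Pi_{n}(\omega t)-\bar{\Pi}_{n}\big)dt=\sum_{l\ne0}\hat{\Pi}_{n}(l)\,\hat{\kappa}\Big(\frac{(k-l)\cdot\omega}{\e}\Big).
\]
Integration by parts, \eqref{eq:prim} and \eqref{eq:dir} give
\[
|S|\le\frac{CE}{r_{n}}\Big(1+\frac{|k\cdot\omega|}{\e}\Big)\le CEn^{2}2^{n(\sigma-m+1)}.
\]
Almost every $\omega$ satisfies, for each $\sigma'>m-1$, a bound $|l\cdot\omega|\ge c|l|^{-\sigma'}$ for all non-zero $l\in\Z^{m}$. Take $\sigma'<\sigma$. In the $O(2^{nm})$ terms of $S$ with $l\ne k$, the argument of $\hat{\kappa}$ has modulus at least $c2^{n(\sigma-\sigma')}$. Their sum therefore decays faster than any power of $2^{-n}$. The term $l=k$ then gives $|S|\ge c2^{-nm/2}$ for small $\e$. Consequently
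\[
E\ge c\,\frac{\e^{(m/2+\sigma-m+1)/\sigma}}{\log^{2}(1/\e)},
\]
and the exponent tends to $\gamma(m,1)$ as $\sigma\to m-1$.
\end{proof}

Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:lower1} together give the following.

\begin{cor}\label{cor:sharp}
For all $m\ge2$ and $d\ge1$ there is a continuous system \eqref{eq:sys}, algebraic in the control and satisfying Assumption \ref{ass:main}, such that
\[
\lim_{\e\to0}\frac{\log E(\e,\omega)}{\log\e}=\gamma(m,d)\qquad\text{for almost every }\omega.
\]
\end{cor}

\begin{example}
Consider two frequencies. Every scalar system that satisfies Assumption \ref{ass:main} has error $O(\e^{1-\delta})$, for almost every $\omega$ and every $\delta>0$. In dimension $d\ge2$, system \eqref{eq:example} has error $\e^{2/(d+2)+o(1)}$ for almost every $\omega$. For $d=2$ we have $2^{n}r_{n}\le1$, so this system is Lipschitz in time as well as in the state. Thus a planar system that is Lipschitz in $(t,x)$ and linear in three bounded controls can already have error $\e^{1/2+o(1)}$ at almost every pair of frequencies.
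\end{example}

\end{document}
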